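\documentclass{article}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proofsketch}{\par\noindent\textbf{Proof Sketch.}}{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Pa}{Pa}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\notind}{\not\!\perp\!\!\!\perp}

\title{Honest Inference from Data-Driven Adjustment\\ with Multiple Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
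\maketitle

\begin{abstract}
Data-driven rules justify covariate adjustment through conditional in/dependencies, with no causal graph. They rely on faithfulness, which gives no error guarantee at any sample size. We ask which of these justifications can support an \textit{honest} confidence interval: one that attains its coverage at every sample size and under every structure of hidden confounding, on average over randomly drawn treatment mechanisms. We answer this question for binary variables, pre-treatment covariates, and any number of ordered treatments that affect the outcome. If each treatment has a witness in its own past, one explicit honest interval has length of order $n^{-1/2}$. Under any other pattern of in/dependencies, every honest interval fails to shrink on a set of models of positive measure. With one treatment, our condition is equivalent to identifiability from in/dependencies. With two or more, it is strictly stronger.
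\end{abstract}

\section{Introduction}

Covariate adjustment recovers a causal effect only if the chosen covariates remove all confounding. Usually a researcher must argue for this from subject knowledge. Entner, Hoyer, and Spirtes (EHS) \cite{entner} show that the data can sometimes supply the argument, through a \textit{witness} variable that is associated with the outcome until one conditions on the treatment. LaPlante, Triantafillou, and Perkovi\'c (LTP) \cite{ltp} give two sufficient rules of this kind for multiple treatments. A more general route is to learn a partial ancestral graph (PAG) and apply the generalized adjustment criterion \cite{perkovic}.

All three approaches assume faithfulness and exact knowledge of which independencies hold. In a finite sample, two paths that nearly cancel look like an independence, and the resulting bias can be large \cite{cornia}. Robins et al.\ \cite{robins} show that faithfulness alone does not permit uniformly consistent inference. The difficulty appears in the simulations of LTP, where the rules return an adjustment set for 25--50\% of the datasets in which none should be learnable.

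Prior research responds in several ways. Strong faithfulness excludes near-cancellations by assumption \cite{zhangspirtes}, but in large graphs it also excludes most parameter values \cite{uhler}. Zhao \cite{zhao} studies how weak edges affect the length of intervals after causal discovery. Closest to our work, Silva and Evans \cite{silva} turn an EHS witness into bounds on the effect, given limits on the strength of the violating paths. Bucur et al.\ \cite{bucur} compute a posterior for the effect in a linear Gaussian model with a prior on all coefficients.

We take a different starting point. Faithfulness is commonly defended on the grounds that randomly drawn parameters satisfy it \cite{meek}. We draw only the mechanisms that assign the treatments. The graph, the hidden variables, and all other mechanisms may be chosen by an adversary, and the model need not be faithful. We call a confidence interval \textit{honest} if it attains its coverage against every such adversary at every sample size.

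Our main contribution (Theorem \ref{thm:main}) is a necessary and sufficient rule for when a pattern of in/dependencies allows honest intervals to shrink. When the rule holds, a single graph-free interval shrinks at the parametric rate. When it fails, no honest method shrinks at almost all models with that pattern. The rule is strictly more general than the rules of LTP for a given causal ordering. But it is strictly less general than the PAG approach. That is, some effects are identified by adjustment in every faithful model, and still no honest interval can consistently locate them. For effects that are present, this gap first appears with two treatments.

Section \ref{sec:prelims} fixes notation. Section \ref{sec:existing} recalls the existing rules and defines honesty. Section \ref{sec:main} presents our rule, the interval, and the impossibility result, and Section \ref{sec:discussion} covers limitations. Complete proofs are in the supplement.

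\section{Preliminaries}
\label{sec:prelims}

\textbf{Variables.} We observe $p$ binary variables $\mb V=\mb W\cup\mb X\cup\{Y\}$: covariates $\mb W$, treatments $\mb X=\{X_1,\dots,X_k\}$, and an outcome $Y$. The \textit{past} of $X_i$ is $\mb H_i=\mb W\cup\{X_1,\dots,X_{i-1}\}$. We write $\mb X_{\ge i}=\{X_i,\dots,X_k\}$ and define $\mb X_{>i}$ likewise.

\textbf{Causal Models.} A \textit{causal model} consists of a directed acyclic graph (DAG) $\D$ and a conditional probability \textit{table} for each node given its parents. The nodes are $\mb V$ and finitely many hidden variables, each with a finite number (at least two) of states. Hidden variables may appear anywhere in $\D$. The joint law is the product of the tables, and $P$ denotes its margin on $\mb V$.

\textbf{Causal Ordering.} Every DAG we consider is consistent with the known ordering $\mb W<X_1<\dots<X_k<Y$. That is, no observed variable is an ancestor of an earlier one. The ordering within $\mb W$ is unknown.

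\textbf{Causal Effect.} Our target is $\theta=P(Y=1\mid do(\mb X=\mb 1))$. Other treatment values follow by relabeling. Equivalently, $\theta$ is the probability of $Y=1$ given $\mb X=\mb 1$ after every treatment is replaced by a fair coin flip.

\textbf{Faithfulness.} We write $\ind$ for d-separation, which implies conditional independence. A model is \textit{faithful} if the converse holds as well. Statements about \textit{almost all} tables refer to Lebesgue measure. For a fixed DAG and fixed state spaces, almost all tables give a faithful model \cite{meek}.

\section{Insights from Existing Work}
\label{sec:existing}

\subsection{The Existing Rules}

R1 Combine \cite[Theorem 7]{ltp} asks, for each $i$, for a covariate $W_i$ and a set $\mb T_i$ of non-descendants of $X_i$ such that
\begin{equation}
\label{eq:combine}
W_i\notind Y\mid \mb T_i\qquad\text{and}\qquad W_i\ind Y\mid \mb T_i\cup\{X_i\}.
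\end{equation}
It concludes that each treatment is an ancestor of $Y$, and it forms an adjustment set from subsets of the $\mb T_i$. If the ordering is our only prior knowledge, the known non-descendants are $\mb H_i$, so we take $\mb T_i\subseteq\mb H_i\setminus\{W_i\}$. The conditions of R1 Build \cite[Theorem 5]{ltp} are a special case. For $k=1$, \eqref{eq:combine} is the first rule of EHS, which applies whenever in/dependencies identify a nonzero effect \cite{entner}.

\subsection{Honesty}

A \textit{procedure} $C_n$ maps $n$ independent draws from $P$ to a closed, possibly empty, interval. Fix $\alpha\in(0,1)$. We call the table of a binary node \textit{random} if its entries $\Pr(1\mid\text{parents})$ are drawn uniformly from $[0,1]$, independently of each other and of everything else.

\begin{definition}
\label{def:honest}
{\normalfont(\textbf{Honest Procedure})}
A procedure is honest if
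\[
\Pr(\theta\in C_n)\ge1-\alpha
\]
for every $n$, every DAG, and every choice of hidden state spaces and tables for the nodes outside $\mb X$. The probability is over random tables for $\mb X$ and over the sample.

It is weakly honest if this inequality holds when the tables of all observed nodes are random, for every choice of the hidden tables that makes the model faithful with probability one.
\end{definition}

An honest procedure is weakly honest. We prove our positive result for the stronger notion and our negative result for the weaker one.

\subsection{Rationale}

Some averaging is needed. With none, even the chain $W\to X\to Y$ can be imitated arbitrarily well by faithful models with substantial confounding \cite{robins,silva}. Definition \ref{def:honest} expresses the view that treatment assignment is not tuned to the rest of the system, a form of independence of mechanisms \cite{janzing}. Since $\theta$ does not depend on the treatment tables, honesty places no prior on the effect. It also places none on the graph.

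For one fixed graph, near-cancellations are unlikely under random tables. The demand in Definition \ref{def:honest} is that one procedure work for all graphs at once, however many hidden variables they have and however weak their dependencies are.

\section{Honest Inference for Multiple Treatments}
\label{sec:main}

\subsection{A Necessary and Sufficient Rule}

\begin{definition}
\label{def:rule}
{\normalfont(\textbf{R1 Honest})}
A DAG satisfies R1 Honest if for every $i\in\{1,\dots,k\}$, there exist $W_i\in\mb H_i\cup\{X_i\}$, $\mb T_i\subseteq\mb H_i\setminus\{W_i\}$, and $\mb L_i\subseteq\mb X_{>i}$ such that
\begin{enumerate}[label=(\roman*)]
\item $W_i=X_i$ \ or \ $W_i\notind X_i\mid\mb T_i$, \ and
\item $W_i\ind Y\mid\big[\mb T_i\cup\{X_i\}\cup\mb L_i\big]\setminus\{W_i\}$.
\end{enumerate}
\end{definition}

The rule involves observed variables only. Later treatments may help to separate the witness from the outcome in (ii). They may not help to connect the witness to the treatment in (i). The choice $W_i=X_i$ covers a treatment that acts only through later treatments.

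\begin{theorem}
\label{thm:main}
{\normalfont(\textbf{Dichotomy for Honest Inference})}
Let $\D$ be a DAG in which every treatment is an ancestor of $Y$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\D$ satisfies R1 Honest. Then for almost all tables of $\D$, the honest procedure \eqref{eq:interval} below has length $O_P(n^{-1/2})$. This procedure does not depend on $\D$.
\item Suppose $\D$ does not satisfy R1 Honest. Then there is a DAG $\D^*$, with the same d-separations and ancestral relations on $\mb V$ as $\D$, that has the following property. For every weakly honest procedure, there is a set of tables of $\D^*$ of positive measure on which its length does not converge to zero in probability.
\end{enumerate}
\end{theorem}

In (b), the hidden state spaces of $\D^*$ are fixed in advance, $\alpha$ is any number in $(0,1)$, and the procedure may use the data in any way. The examples below place the rule among existing methods.

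\begin{example}[Existing Rules Support Honest Inference]
Suppose \eqref{eq:combine} holds for all $i$. Then (ii) holds with $\mb L_i=\emptyset$. So does (i), because $W_i\ind X_i\mid\mb T_i$ would give $W_i\ind Y\mid\mb T_i$ by contraction. Thus Theorem \ref{thm:main}(a) covers R1 Build and R1 Combine.

For $k=1$ the converse also holds. No observed variable can block the causal path from $X_1$ to $Y$, so $W_1\ne X_1$, and this path extends the connection in (i) to $Y$. Hence, with one treatment, a nonzero effect is identified by in/dependencies exactly when they allow honest inference at rate $n^{-1/2}$.
\end{example}

\begin{example}[Beyond R1 Combine]
Consider the DAG with edges $V_3\to X_1$, $V_3\to X_2$, $X_1\to X_2$, and $V_j\to X_j\to Y\gets V_j$ for $j=1,2$. LTP show that R1 Combine fails here \cite[Example 10]{ltp}. R1 Honest holds with $V_3$ as the witness for both treatments. Take $\mb T_1=\{V_1,V_2\}$, $\mb L_1=\{X_2\}$, and $\mb T_2=\{V_1,V_2,X_1\}$.
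\end{example}

\begin{example}[Identification without Honest Inference]
\label{ex:gap}
Let $\{Z,W\}<X_1<X_2<Y$, let $U$ be hidden, and consider the DAG
\[
Z\to X_1\gets U\to X_2\gets W,\qquad Z\to Y,\qquad X_1\to Y,\qquad X_2\to Y.
\]
Its PAG consists of $Z\mathrel{\circ\!\!\to}X_1\leftrightarrow X_2\mathrel{\gets\!\!\circ}W$ and the three directed edges into $Y$. Since $W$ is not adjacent to $Y$, both treatment edges are visible. So by the criterion of \cite{perkovic}, $\{Z\}$ is an adjustment set in every faithful model with these in/dependencies.

However, R1 Honest fails for $i=1$. The candidates $Z$ and $X_1$ are parents of $Y$, so they violate (ii). The candidate $W$ becomes associated with $X_1$ only given the later treatment $X_2$, so it violates (i). Theorem \ref{thm:main}(b) therefore applies.

Suppose instead that we knew in advance that $X_1$ does not cause $X_2$. Then we could use the ordering $X_2<X_1$, under which $W$ is a witness for both treatments. The PAG infers this same fact from the data, but honest inference cannot rest on that step.
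\end{example}

\subsection{Building an Honest Interval}
\label{sec:build}

Our idea is to pass from the observational study to a randomized experiment one treatment at a time. Let $P^i$ be the law of $\mb V$ when $\mb X_{>i}$ are replaced by fair coin flips. Then $P^k=P$ and $\theta=P^0(Y=1\mid\mb X=\mb 1)$.

We measure dependence on $Y$ as follows. For $V\ne Y$, a set $\mb S\subseteq\mb V\setminus\{V,Y\}$, a value $\mb s$, and a law $Q$, define the \textit{minor}
\[
f(Q)=Q(\mb s,V=1,Y=1)\,Q(\mb s,V=0)-Q(\mb s,V=0,Y=1)\,Q(\mb s,V=1).
\]
It vanishes for all $\mb s$ exactly when $V$ and $Y$ are independent given $\mb S$. There are $M=(p-1)3^{p-2}$ minors. The lemma below says that an approximate independence is likely to survive the randomization of a treatment. It is a Remez-type inequality, in the spirit of \cite{carbery}, and its constant does not depend on the model.

\begin{lemma}
\label{lem:persist}
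{\normalfont(\textbf{Persistence of Approximate Independence})}
Fix $i$, a minor $f$, and every table except that of $X_i$, which is random. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{0\le t\le1}\big|f\big(tP^i+(1-t)P^{i-1}\big)\big|\le(16/\delta)^2\,|f(P^i)|.
\]
\end{lemma}

Our interval collects every value of the effect that agrees with this lemma and with the data.

\begin{definition}
{\normalfont(\textbf{Stable Chain})}
A chain is a sequence $Q=(Q^0,\dots,Q^k)$ of laws on $\mb V$ with
\[
Q^i(\mb w,x_1,\dots,x_k)=2^{-(k-i)}\,Q^k(\mb w,x_1,\dots,x_i)\qquad\text{for all }i.
\]
Its effect is $\theta(Q)=Q^0(Y=1\mid\mb X=\mb 1)$. It is $K$-stable if for all $i\ge1$, all minors $f$, and all $t\in[0,1]$,
\[
\big|f\big(tQ^i+(1-t)Q^{i-1}\big)\big|\le K\,|f(Q^i)|.
\]
\end{definition}

Let $\widehat P$ be the empirical law, and let $\|\cdot\|$ denote the largest absolute entry. Set $K=(32kM/\alpha)^2$ and $\eps_n=\sqrt{\log(2^{p+2}/\alpha)/(2n)}$. We define
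\begin{equation}
\label{eq:interval}
C_n=\text{closed convex hull of }\big\{\theta(Q):Q\text{ is a $K$-stable chain and }\|Q^k-\widehat P\|\le\eps_n\big\}.
\end{equation}
No witness or adjustment set has to be selected.

\begin{lemma}
\label{lem:cover}
{\normalfont(\textbf{Coverage})}
The procedure \eqref{eq:interval} is honest.
\end{lemma}

\begin{lemma}
\label{lem:stable}
{\normalfont(\textbf{Stable Chains Agree with Adjustment})}
Let $\D$ be as in Theorem \ref{thm:main}(a), and let $\mb Z$ be the covariates that are ancestors of $Y$. For almost all tables,
\[
\theta=\sum_{\mb z}P(\mb z)\,P(Y=1\mid\mb z,\mb X=\mb 1),
\]
and for each $K$ there is a constant $c=c(P,K)$ such that every $K$-stable chain satisfies $|\theta(Q)-\theta|\le c\,\|Q^k-P\|$.
\end{lemma}

\begin{proofsketch}
Condition (ii) makes a minor vanish at $P$, and stability keeps it small along the whole chain. Between $Q^{i-1}$ and $Q^i$, this minor is a quadratic in $t$. Its coefficients bound the product of two quantities: the confounding bias of $X_i$ within a stratum, and the change in the propensity of $X_i$ across values of the witness. Later treatments are coin flips on this segment, so the propensity depends on the past alone. This is why (i) must hold in the past. Supp.\ \ref{supp:build} proves Lemmas \ref{lem:persist}, \ref{lem:cover}, and \ref{lem:stable} and deduces Theorem \ref{thm:main}(a).
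\end{proofsketch}

Exact independence is not essential. By Lemma \ref{lem:stable}, if the data come from any law within $\eta$ of such a $P$, then \eqref{eq:interval} has length $O_P(\eta+n^{-1/2})$.

\subsection{When No Honest Interval Shrinks}
\label{sec:lower}

One canceling model is not enough to prove Theorem \ref{thm:main}(b), since a random table would destroy the cancellation. We need hidden mechanisms that imitate the in/dependencies of $\D$ for almost every draw of the observed tables.

\medskip
\begin{proofsketch}
We give each observed variable one hidden parent. This parent has one common state and many rare states, so that a random table acts through a single number $t_j$. We then construct a family of laws that is affine in each $t_j$ and that $\D^*$ can generate for every $t$. Hidden mediators realize the entire family with fixed tables.

In one stratum, every probability in this family is divisible by a propensity of $X_i$. If $X_i$ has no witness in its past, we can add a multiple $b$ of the reciprocal propensity to the mechanism of $Y$. The family remains affine and remains compatible with $\D^*$. The effect varies with $b$, but the observed law does not determine $b$. Supp.\ \ref{supp:lower} gives the construction.
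\end{proofsketch}

In Example \ref{ex:gap}, the imitating models let $X_1$ affect $X_2$ through a hidden mediator while $Z$ stays independent of $X_2$. In the stratum $Z=X_1=1$, conditioning on $X_2$ then fails to link $W$ to the hidden cause of $X_1$. So $W$ cannot detect confounding between $X_1$ and $Y$ there.

\section{Discussion}
\label{sec:discussion}

We have determined which patterns of in/dependencies support honest inference about a joint effect. The answer favors rules like those of EHS and LTP, whose witnesses precede the treatments they vouch for. It also shows that a method that is complete for identification must accept some conclusions that have no honest finite-sample counterpart.

Our results have three limitations. First, coverage is an average over treatment tables, and it is not a guarantee for each table. The uniform law is not special for coverage, however. The proof of Lemma \ref{lem:persist} applies to any log-concave law that is symmetric about the fair-coin table, however concentrated.

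Second, the interval \eqref{eq:interval} establishes what is possible and is not yet a practical tool. Its constant is large, and computing it is a polynomial optimization problem over $(k+1)2^p$ variables.

Third, we consider binary variables, pre-treatment covariates, and treatments that are ancestors of the outcome. As in EHS, necessity is a statement about patterns of in/dependencies. A particular DAG with a failing pattern may impose further equality constraints \cite{evans} that a procedure could use. Extending the dichotomy to these constraints, and to time-varying covariates, remains open.

\clearpage
\appendix
\centerline{\LARGE Supplement}

\section{Further Preliminaries}

\textbf{Ancestral Graphs.} Let $\G$ be the maximal ancestral graph of $\D$ over $\mb V$. From here on, parents, children, and ancestors refer to $\G$ unless we name another graph. Each node is its own ancestor, and a set is \textit{ancestral} if it contains all ancestors of its members. We write $\Pa(\mb S)$ for the union of the parent sets of the nodes in $\mb S$, which may intersect $\mb S$. We use the following facts \cite{rs}.
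\begin{enumerate}[label=(G\arabic*)]
\item On $\mb V$, the m-separations and ancestral relations of $\G$ equal the d-separations and ancestral relations of $\D$. An edge of $\G$ is $V\to V'$ if $V$ is an ancestor of $V'$, and it is $V\leftrightarrow V'$ if neither is an ancestor of the other.
\item Non-adjacent nodes $V,V'$ are separated by $\An(\{V,V'\})\setminus\{V,V'\}$.
\item Replacing each bi-directed edge of $\G$ by a parentless hidden common cause gives a DAG $\D^*$ whose maximal ancestral graph is $\G$.
\end{enumerate}
Every node on an open path is an ancestor of an endpoint or of the conditioning set. This gives one more fact.
\begin{enumerate}[label=(G\arabic*),start=4]
\item Let $V,V'$ belong to an ancestral set $\mb S$ and have no children in $\mb S$. They are separated by $\mb S\setminus\{V,V'\}$ if and only if no bi-directed path within $\mb S$ joins them.
\end{enumerate}

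\textbf{Neighborhoods of a Treatment.} Let $\mb A=\An(Y)$, and assume $\mb X\subseteq\mb A$. Let $\mb D_i$ consist of $X_i$ and the nodes joined to it by bi-directed paths within $(\mb A\cap\mb H_i)\cup\{X_i\}$. Let $\mb N_i$ consist of $\mb D_i$ and the nodes $V\in\mb H_i$ with $V\to D$ or $V\leftrightarrow D$ for some $D\in\mb D_i$. The condition in the next lemma is a version of edge visibility \cite{zhang} that is confined to the past.

\begin{lemma}
\label{lem:graph}
{\normalfont(\textbf{Graphical Form of R1 Honest})}
Conditions (i)--(ii) of Definition \ref{def:rule} can be met for index $i$ if and only if some $W\in\mb N_i$ is not adjacent to $Y$. In that case, they hold with $W_i=W$, $\mb T_i=\mb B\setminus\{W\}$, and $\mb L_i=\mb X_{>i}$, where $\mb B=\An(\{W,Y\})\cap\mb H_i$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:graph}}
$\Leftarrow$ Since $\An(\{W,Y\})=\mb B\cup\mb X_{\ge i}\cup\{Y\}$, (G2) gives (ii). If $W\ne X_i$, there is a path from $W$ to $X_i$ whose inner nodes are colliders in $\mb D_i$. These nodes lie in $\mb B\setminus\{W\}$, which gives (i).

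$\Rightarrow$ Suppose (i)--(ii) hold, but every node of $\mb N_i$ is adjacent to $Y$. By (ii), $W_i\notin\mb N_i$. So by (i), some path $\pi$ from $X_i$ to $W_i$ is open given $\mb T_i$. It lies in the ancestral set $\mb H_i\cup\{X_i\}$. Follow $\pi$ from $X_i$ for as long as it uses bi-directed edges inside $\mb D_i$. Let $D$ be the last node reached, and let $V$ be the next node. There are three cases.
\begin{itemize}
\item Let $D\to V$. Then $D\neq X_i$, and $D$ is a non-collider on $\pi$. Since $D\in\mb N_i\cap\mb A$, we have $D\to Y$. Append this edge to $\pi(W_i,D)$.
\item Let $D\gets V$. Since $V\in\mb N_i\cap\mb A$, we have $V\to Y$. Append this edge to $\pi(W_i,V)$.
\item Let $D\leftrightarrow V$. Then $V\notin\mb D_i$, so $V\in\mb N_i\setminus\mb A$ and $V\leftrightarrow Y$. Append this edge to $\pi(W_i,V)$.
\end{itemize}
Each case gives a path from $W_i$ to $Y$ that avoids $\mb X_{\ge i}$ and whose inner nodes have the same collider status as on $\pi$. This path is open given $\mb T_i\cup\{X_i\}\cup\mb L_i$, which contradicts (ii).
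\end{proofof}

\textbf{Coordinates for Laws on $\G$.} Number the observed nodes $V_1,\dots,V_p$ in a topological order of $\G$ that extends the causal ordering, so that $V_p=Y$. We identify nodes with their indices. Call a nonempty set \textit{connected} if it is connected by the bi-directed edges within it. For $j\in\mb C$, let $\mb C[j]$ be the connected component of $j$ in $\mb C\cap\{1,\dots,j\}$.

An \textit{array} $\rho$ assigns to each connected set $\mb S$ a real function $\rho_{\mb S}$ of $\mb v_{\Pa(\mb S)}$. Let $\mb O(\mb v)=\{j:v_j=1\}$, and define
\begin{equation}
\label{eq:mobius}
q_{\mb C}(\mb v)=\prod_{j\in\mb C}\rho_{\mb C[j]}(\mb v),
\qquad
P_\rho(\mb v)=\sum_{\mb C\supseteq\mb O(\mb v)}(-1)^{|\mb C\setminus\mb O(\mb v)|}\,q_{\mb C}(\mb v).
\end{equation}
This is a redundant variant of the M\"obius parameterization in \cite{er}. If node $j$ has no children, then no $q_{\mb C}$ depends on $v_j$, and summing over $v_j$ cancels all terms with $j\in\mb C$. Repeating this step shows the following.
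\begin{enumerate}[label=(G\arabic*),start=5]
\item The margin of $P_\rho$ on an ancestral set is given by \eqref{eq:mobius} restricted to that set. In particular, $P_\rho$ sums to one.
\end{enumerate}

\section{Proofs for Section \ref{sec:build}: An Honest Interval}
\label{supp:build}

\begin{proofof}{Lemma \ref{lem:persist}}
Let $g$ be the table of $X_i$. The minor $f$ is a quadratic form in the probabilities of four events $E_1,\dots,E_4$. The law $P^i$ is affine in $g$, and it equals $P^{i-1}$ when all entries of $g$ are $1/2$. So
\[
\xi=\big(P^i(E_j)-P^{i-1}(E_j)\big)_{j=1}^4
\]
is a linear function of $g-1/2$. Let $d\le4$ be the dimension of its range. The claim is trivial if $d=0$. Otherwise, $\xi$ has an even, log-concave density on its range, since linear images of log-concave laws are log-concave \cite{prekopa}. Such a density is non-increasing along rays from the origin.

Write $\xi=r\omega$ in polar coordinates, and condition on $\omega$. Then $r$ has density proportional to $r^{d-1}h(r)$, with $h$ non-increasing. For $0<a<b$, the unnormalized mass of $[a,b]$ is at most $h(a)(b^d-a^d)/d$, and that of $[0,a]$ is at least $h(a)a^d/d$. Hence
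\begin{equation}
\label{eq:radial}
\Pr(a\le r\le b\mid\omega)\le1-(a/b)^d\le4(1-a/b).
\end{equation}

We have $f(tP^i+(1-t)P^{i-1})=F(tr)$, where $F$ is a polynomial of degree at most two that is determined by $\omega$. We may assume $F$ is not constant. Define $\gamma\in(0,1)$ by $1+1/\gamma=16/\delta$, and let $z$ be a complex root of $F$. If $|r-z|<\gamma r$, then $\operatorname{Re}z>0$ and $r$ lies between $\operatorname{Re}z/(1+\gamma)$ and $\operatorname{Re}z/(1-\gamma)$. By \eqref{eq:radial}, this has probability at most $8\gamma/(1+\gamma)=\delta/2$.

So with probability at least $1-\delta$, each root satisfies $|r-z|\ge\gamma r$. Then for $t\in[0,1]$,
\[
|tr-z|\le|r-z|+r\le(16/\delta)\,|r-z|.
\]
Multiplying over the roots completes the proof.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:cover}}
By the causal ordering, $(P^0,\dots,P^k)$ is a chain, and its effect is $\theta$. Apply Lemma \ref{lem:persist} to each of the $kM$ pairs $(i,f)$ with $\delta=\alpha/(2kM)$. This shows that the chain is $K$-stable with probability at least $1-\alpha/2$. By Hoeffding's inequality, $\|P-\widehat P\|\le\eps_n$ with probability at least $1-\alpha/2$. When both events occur, $\theta\in C_n$.
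\end{proofof}

\begin{proofof}{Lemma \ref{lem:stable}}
For each $i$, take $W$ and $\mb B$ from Lemma \ref{lem:graph}. For almost all tables, $P$ is positive and the following holds for each $i$:
\begin{equation}
\label{eq:generic}
\begin{aligned}
&\text{if }W=X_i: && P(X_i=1\mid\mb b)\ne1/2\text{ for every value }\mb b\text{ of }\mb B;\\
&\text{if }W\ne X_i: && P(X_i=1\mid\mb b)\text{ changes when $W$ is flipped, for every }\mb b.
\end{aligned}
\end{equation}
To see this, note that each failure is a polynomial equation in the tables, so it suffices that none is an identity. This is clear in the first case. In the second, an identity for one $\mb b$ would give an identity for all $\mb b$ by relabeling states. Then $W$ and $X_i$ would be independent given $\mb B\setminus\{W\}$ for all tables. This contradicts (i), because almost all tables are faithful.

Fix such a $P$. Let $\psi$ be the adjustment formula in the lemma, let $Q$ be a $K$-stable chain, and let $\eps=\|Q^k-P\|$. We show $\theta(Q)=\psi+O(\eps)$, with constants that depend only on $P$ and $K$. We may assume $\eps$ is small. Then each value of $(\mb W,\mb X)$ has probability bounded away from zero under every $Q^j$. By stability and downward induction on $j$, every minor satisfies
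\begin{equation}
\label{eq:small}
f(P)=0\quad\Longrightarrow\quad f\big(tQ^j+(1-t)Q^{j-1}\big)=O(\eps)\ \text{ for all }j\ge1,\ t\in[0,1].
\end{equation}

Fix $i$. For a value $\mb s$ of a set $\mb S\subseteq\mb H_i$, write $m_j(\mb s)=Q^j(Y=1\mid\mb s,\mb X_{\ge i}=\mb 1)$. Call $\mb S$ \textit{good} if $m_i(\mb s)-m_{i-1}(\mb s)=O(\eps)$ for all $\mb s$.

\medskip
\textbf{STEP 1: The set $\mb B$ is good.}
Let $E$ be the event $\{\mb B=\mb b,\mb X_{\ge i}=\mb 1\}$, and let $E'$ be the same event with $W$ flipped. Put $Q_t=tQ^i+(1-t)Q^{i-1}$. By the definition of a chain,
\[
Q_t(E)=u(1+at),\qquad Q_t(E,Y=1)=u\big[m(1+at)+\beta t\big],
\]
where
\[
u=Q^{i-1}(E),\quad 1+a=2Q^k(X_i=1\mid\mb b),\quad m=m_{i-1}(\mb b),\quad \beta=(1+a)\big[m_i(\mb b)-m_{i-1}(\mb b)\big].
\]
The same formulas hold for $E'$ with constants $u',a',m',\beta'$. If $W=X_i$, then $a'=-a$. In both cases of \eqref{eq:generic}, $|a'-a|$ is bounded away from zero.

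By (ii), the minor that compares $E$ with $E'$ vanishes at $P$. Dividing \eqref{eq:small} by $uu'$ gives
\[
(m-m')(1+at)(1+a't)+(\beta-\beta')\,t+(\beta a'-\beta'a)\,t^2=O(\eps),\qquad t\in[0,1].
\]
At $t=0$, this gives $m-m'=O(\eps)$. The values $t=1/2$ and $t=1$ then give $\beta-\beta'=O(\eps)$ and $\beta a'-\beta'a=O(\eps)$. Therefore
\[
\beta(a'-a)=(\beta a'-\beta'a)-a(\beta-\beta')=O(\eps).
\]
Thus $\beta=O(\eps)$, and $\mb B$ is good.

\medskip
\textbf{STEP 2: The set $\mb A\cap\mb H_i$ is good.}
If $W\in\mb A$, this set is $\mb B$. So let $W\notin\mb A$. Then $W\leftrightarrow D$ for some $D\in\mb D_i$, and $W$ has no children in $\An(\{W,Y\})$. By (G2) and (G4), no bi-directed path within $\An(\{W,Y\})$ joins $W$ to $Y$. Hence none joins $X_i$ to $Y$.

We now remove nodes from $\mb B$ one at a time, using approximate forms of the two c-equivalence conditions \cite{pearlpaz}. Let $\mb S$ be a good ancestral set with $\mb A\cap\mb H_i\subsetneq\mb S\subseteq\mb B$. Let $V$ be the last node of $\mb S\setminus\mb A$, and put $\mb S'=\mb S\setminus\{V\}$. The sets $\mb S\cup\{X_i\}$ and $\mb S\cup\mb X_{\ge i}\cup\{Y\}$ are ancestral, and $V$ has no children in either. Bi-directed paths within these sets cannot join $V$ to both $X_i$ and $Y$. So by (G4),
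\[
V\ind Y\mid\mb S'\cup\mb X_{\ge i}\qquad\text{or}\qquad V\ind X_i\mid\mb S'.
\]
By the definition of a chain,
\[
m_{i-1}(\mb s')=\sum_vQ^k(v\mid\mb s')\,m_{i-1}(\mb s',v),\qquad
m_i(\mb s')=\sum_vQ^k(v\mid\mb s',X_i=1)\,m_i(\mb s',v).
\]
Under the first independence, \eqref{eq:small} shows that $m_{i-1}(\mb s',v)$ and $m_i(\mb s',v)$ vary by $O(\eps)$ with $v$. Under the second, the two sets of weights differ by $O(\eps)$. In either case, $\mb S'$ is good because $\mb S$ is. Since $\mb S'$ is ancestral, we can continue until we reach $\mb A\cap\mb H_i$.

\medskip
\textbf{STEP 3: Summing over treatments.}
Since $\mb A\cap\mb H_i=\mb Z\cup\{X_1,\dots,X_{i-1}\}$, Step 2 shows that $Q^i(Y=1\mid\mb z,\mb X=\mb 1)$ changes by $O(\eps)$ from $i-1$ to $i$. Hence
\[
\theta(Q)=\sum_{\mb z}Q^k(\mb z)\,Q^0(Y=1\mid\mb z,\mb X=\mb 1)=\psi+O(\eps).
\]
Finally, let $\delta\to0$ in Lemma \ref{lem:persist}. For almost all tables, the true chain $(P^0,\dots,P^k)$ is $K'$-stable for some finite $K'$. Applying the last display to this chain, for which $\eps=0$, gives $\theta=\psi$.
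\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}(a)}
Honesty is Lemma \ref{lem:cover}. Every chain in \eqref{eq:interval} has $\|Q^k-P\|\le\eps_n+\|\widehat P-P\|$. By Lemma \ref{lem:stable}, the length of $C_n$ is at most $2c(\eps_n+\|\widehat P-P\|)=O_P(n^{-1/2})$.
\end{proofof}

\section{Proofs for Section \ref{sec:lower}: Impossibility}
\label{supp:lower}

\subsection{Main Result}

We use two lemmas, which we prove in Supp.\ \ref{supp:support}. The first says that the DAG $\D^*$ of (G3) generates $P_\rho$ whenever $\rho$ is close to independence. Its idea comes from the local analysis of Evans \cite{evans}.

\begin{lemma}
\label{lem:generate}
{\normalfont(\textbf{Generating Arrays})}
There exist $\eta_0>0$, hidden state spaces for $\D^*$, and a smooth map $\Gamma$ from the positive tables of $\D^*$ to arrays, with the following properties. Tables $\tau$ have observed law $P_{\Gamma(\tau)}$. The image of $\Gamma$ contains every array $\rho$ such that, for some $c\in[1/4,3/4]^p$, we have $|\rho_{\mb S}-c_{\max\mb S}|<\eta_0$ for all $\mb S$ and all arguments.
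\end{lemma}

The second gives families of laws on which a weakly honest procedure must have coverage. Write $s_j=2v_j-1$. For $t\in[-1,1]^p$, let $t^\circ$ be $t$ with its treatment coordinates set to zero.

\begin{lemma}
\label{lem:realize}
{\normalfont(\textbf{Realizing Families})}
There is an $\eta_1>0$ for which the following holds. Let $R_t$, $t\in[-1,1]^p$, be functions on $\{0,1\}^p$ that sum to one and satisfy:
\begin{enumerate}[label=(\alph*)]
\item $R_t(\mb v)$ is affine in each $t_j$;
\item the margin $R_t(\mb v_{\le j})$ does not depend on $t_{j+1},\dots,t_p$;
\item $R_t(\mb v_{\le j})=\frac12R_t(\mb v_{<j})$ whenever $t_j=0$;
\item $\big|R_t(\mb v)-\prod_j(\frac12+\frac14s_jt_j)\big|<\eta_1$ for all $t$ and $\mb v$.
\end{enumerate}
Then each $R_t$ is a probability law. If $t$ is uniform on $[-1,1]^p$ and the sample is drawn from $R_t$, every weakly honest procedure covers $R_{t^\circ}(Y=1\mid\mb X=\mb 1)$ with probability at least $1-\alpha$.
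\end{lemma}

\begin{proofof}{Theorem \ref{thm:main}(b)}
By Lemma \ref{lem:graph}, there is an $i$ such that every node of $\mb N_i$ is adjacent to $Y$. Let $\ell$ be the index of $X_i$ among $V_1,\dots,V_p$. Write $\mb D=\mb D_i$ and $\mb F=\mb D\cup\Pa(\mb D)$.

\medskip
\textbf{STEP 1: Consequences of the missing witness.}
Since $\mb F\subseteq\mb N_i\cap\mb A$, (G1) gives $\mb F\subseteq\Pa(Y)$. If $V\in\mb H_i\setminus\mb D$ has a bi-directed edge to $\mb D$, then $V\in\mb N_i\setminus\mb A$, so $V\leftrightarrow Y$.

For a connected set $\mb S$ that contains $Y$, define $\mb J(\mb S)=(\mb S\cup\mb D)[\ell]$. Both $\mb F$ and $\Pa(\mb J(\mb S))$ are subsets of $\Pa(\mb S)$. We claim that
\begin{equation}
\label{eq:key}
\mb C[\ell]=\mb J(\mb C[p])\qquad\text{whenever }\mb C\supseteq\mb D\cup\{Y\}.
\end{equation}
Indeed, $\mb C[\ell]$ contains $\mb D$. Any other node of $\mb C[\ell]$ is joined within $\mb C$ to some $V\in\mb H_i\setminus\mb D$ that has a bi-directed edge to $\mb D$. Since $V\leftrightarrow Y$, that node lies in $\mb C[p]$. Thus $\mb C[\ell]\subseteq\mb C[p]\cup\mb D\subseteq\mb C$, which proves \eqref{eq:key}.

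\medskip
\textbf{STEP 2: A family of laws.}
Let $\eta>0$ be small. Let $e$ be an array with all entries within $\eta$ of $1/4$, and let $|b|<\eta$. For $t\in[-1,1]^p$, define $\rho=\rho(e,b,t)$ by
\begin{equation}
\label{eq:family}
\rho_{\mb S}=
\begin{cases}
\frac12+t_{\max\mb S}\,e_{\mb S}, & Y\notin\mb S,\\[4pt]
\frac12+t_p\Big(e_{\mb S}+b\,\dfrac{\mathbb I(\mb v_{\mb F}=\mb 1)}{\rho_{\mb J(\mb S)}}\Big), & Y\in\mb S.
\end{cases}
\end{equation}
The denominator is defined by the first line, since $Y\notin\mb J(\mb S)$. By Step 1, $\rho_{\mb S}$ is a function of $\mb v_{\Pa(\mb S)}$, so $\rho$ is an array. We check the conditions of Lemma \ref{lem:realize} for $R_t=P_{\rho(e,b,t)}$.

For (a), consider a term $q_{\mb C}(\mb v)$ of \eqref{eq:mobius}, where $\mb C\supseteq\mb O(\mb v)$. If $Y\notin\mb C$ or $\mb v_{\mb F}\ne\mb 1$, this term is a product of affine functions of distinct coordinates of $t$. Otherwise, $\mb C\supseteq\mb D\cup\{Y\}$. Then by \eqref{eq:key}, the denominator in $\rho_{\mb C[p]}$ equals the factor $\rho_{\mb C[\ell]}$, and
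\[
\rho_{\mb C[\ell]}\,\rho_{\mb C[p]}=\big(\tfrac12+t_\ell e_{\mb C[\ell]}\big)\big(\tfrac12+t_pe_{\mb C[p]}\big)+b\,t_p.
\]
So the term is again affine in each coordinate.

Condition (b) follows from (G5). So does (c): if $t_j=0$, then $q_{\mb C}=\frac12q_{\mb C\setminus\{j\}}$ whenever $\max\mb C=j$. As $\eta\to0$, each $\rho_{\mb S}$ tends uniformly to $\frac12+\frac14t_{\max\mb S}$. We fix $\eta<1/8$ so small that (d) holds and that every $\rho(e,b,t)$ lies in the image of $\Gamma$.

\medskip
\textbf{STEP 3: The effect in this family.}
Let $\theta=R_{t^\circ}(Y=1\mid\mb X=\mb 1)$ and $\mb Z=\mb A\cap\mb W$. By (b) and (c), under $R_{t^\circ}$ the covariates have the same law as under $P_\rho$, and the treatments are independent coin flips. By (G1), $Y$ has no bi-directed edge within $\mb A$. So by (G5), the probability of $Y=1$ given $\mb A\setminus\{Y\}$ is the entry of $\rho(e,b,t^\circ)$ for the set $\{Y\}$.

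Now $\mb J(\{Y\})=\mb D$, and passing from $t$ to $t^\circ$ changes $\rho_{\mb D}$ to $1/2$. Therefore, with $\rho=\rho(e,b,t)$,
\begin{equation}
\label{eq:effect}
\theta=\sum_{\mb z}P_\rho(\mb z)\,\rho_{\{Y\}}(\mb z,\mb 1)
\;+\;b\,t_p\Big(2-\frac1{\rho_{\mb D}(\mb 1)}\Big)P_\rho\big(V=1\text{ for all }V\in\mb F\cap\mb W\big).
\end{equation}
The last probability is positive, because $\rho$ is in the image of $\Gamma$. Also $\rho_{\mb D}(\mb 1)\ne1/2$ when $t_\ell\ne0$. So for fixed $(\rho,t)$ with $t_\ell t_p\ne0$, the effect is a non-constant affine function of $b$.

\medskip
\textbf{STEP 4: The data do not determine the effect.}
Draw $e$, $b$, and $t$ independently and uniformly from their ranges, and then draw the sample from $P_\rho$. Let $C_n$ be weakly honest. Applying Lemma \ref{lem:realize} for each $(e,b)$ gives $\Pr(\theta\in C_n)\ge1-\alpha$ for every $n$.

Fix $(b,t)$ with all $t_j\ne0$. By \eqref{eq:family}, the map $e\mapsto\rho$ is injective, and its Jacobian is triangular with diagonal entries $t_{\max\mb S}$. Hence $(\rho,b,t)$ has a Lebesgue density. By \eqref{eq:effect}, the conditional law of $\theta$ given $(\rho,t)$ almost surely has no atoms. Given $(\rho,t)$, the sample is independent of $\theta$.

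Let $\mathcal S$ be the set of arrays $\rho$ in the image of $\Gamma$ for which the length of $C_n$ tends to zero in $P_\rho$-probability. A law without atoms gives uniformly small mass to short intervals. So $\Pr(\theta\in C_n\mid\rho,t)\to0$ almost surely on $\{\rho\in\mathcal S\}$. By dominated convergence, $\Pr(\rho\notin\mathcal S)\ge1-\alpha>0$. Since $\rho$ has a density, the set $\mathcal N$ of arrays in the image of $\Gamma$ but not in $\mathcal S$ has positive Lebesgue measure.

It remains to return to the tables of $\D^*$. By Sard's theorem, almost every point of $\mathcal N$ is a regular value of $\Gamma$. The regular points of $\Gamma$ are covered by countably many open sets, on each of which $\Gamma$ is a projection in suitable coordinates. The image of one of these sets meets $\mathcal N$ in positive measure. By Fubini's theorem, $\Gamma^{-1}(\mathcal N)$ has positive measure.
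\end{proofof}

\subsection{Supporting Results}
\label{supp:support}

\begin{proofof}{Lemma \ref{lem:generate}}
Given positive tables for $\D^*$ with hidden variables $\mb U$, let
\[
\tilde q_{\mb C}(\mb v)=\mathbb E\prod_{j\in\mb C}\Pr\big(V_j=1\mid\mb v_{\Pa(j)},\mb U\big).
\]
Different connected components of $\mb C$ share no hidden parent, so $\tilde q_{\mb C}$ factorizes over them. Define $\Gamma$ by $\rho_{\mb S}=\tilde q_{\mb S}/\tilde q_{\mb S\setminus\{\max\mb S\}}$. This map is smooth, and telescoping gives $q_{\mb C}=\tilde q_{\mb C}$ for all $\mb C$. By inclusion-exclusion, the observed law is $P_\rho$.

Now let $\rho$ be an array as in the statement. By induction on $|\mb S|$, there are unique functions $\kappa_{\mb S}$ of $\mb v_{\Pa(\mb S)}$, one for each connected $\mb S$, such that for every connected $\mb C$,
\begin{equation}
\label{eq:cumulant}
q_{\mb C}=\sum_{\text{partitions $\Pi$ of $\mb C$ into connected sets}}\ \prod_{\mb S\in\Pi}\kappa_{\mb S}.
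\end{equation}
They are polynomials in $\rho$. When $\rho_{\mb S}=c_{\max\mb S}$ for all $\mb S$, we have $\kappa_{\{j\}}=c_j$ and all other $\kappa_{\mb S}=0$. So for small $\eta_0$, they are uniformly close to these values.

For each connected $\mb S$ with $|\mb S|\ge2$, fix a spanning tree of bi-directed edges. For each value $\mb a$ of $\Pa(\mb S)$ and each edge $E$ of this tree, take an independent uniform sign $\sigma_{\mb S,\mb a,E}$. Let the hidden variable on $E$ be the vector of all signs that carry the index $E$. Choose numbers $\lambda_{\mb S,\mb a,j}$, $j\in\mb S$, with absolute value $|\kappa_{\mb S}(\mb a)|^{1/|\mb S|}$ and product $\kappa_{\mb S}(\mb a)$. Set
\[
\Pr\big(V_j=1\mid\mb v_{\Pa(j)},\mb U\big)=\kappa_{\{j\}}(\mb v)+
\sum_{\mb S\ni j,\,|\mb S|\ge2}\ \sum_{\mb a}\lambda_{\mb S,\mb a,j}\,
\mathbb I\big(\mb v_{\Pa(j)}=\mb a_{\Pa(j)}\big)\prod_{E\ni j}\sigma_{\mb S,\mb a,E},
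\]
where the product runs over the edges at $j$ in the tree of $\mb S$. For small $\eta_0$, these values lie in $(0,1)$.

Expand the product that defines $\tilde q_{\mb C}$. A term has nonzero expectation only if each of its signs occurs twice. So if one node selects $(\mb S,\mb a)$, then all nodes of $\mb S$ do, and the indicators force $\mb a=\mb v_{\Pa(\mb S)}$. The surviving terms are exactly those in \eqref{eq:cumulant}. Thus $\tilde q_{\mb C}=q_{\mb C}$ for connected $\mb C$. Both sides factorize over components, so this holds for all $\mb C$, and $\Gamma$ maps these tables to $\rho$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:realize}}
We first realize $R_t$ by a model whose hidden tables do not depend on $t$. The products below form a basis of the polynomials that are affine in each $t_j$. So by (a), there are unique numbers $\mu_{\mb v}(\mb a)$ with
\begin{equation}
\label{eq:basis}
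R_t(\mb v)=\sum_{\mb a\in\{0,1\}^p}\mu_{\mb v}(\mb a)\prod_{j=1}^p\frac{1+a_js_jt_j}{2}.
\end{equation}
For the product law in (d), all of these numbers equal $2^{-p}$. So they are positive when $\eta_1$ is small. Setting $t=0$ and using (c) shows that each $\mu_{\mb v}$ sums to one.

Next set $t_{j+1}=\dots=t_p=0$. By (b) and (c), \eqref{eq:basis} becomes the corresponding expansion of $R_t(\mb v_{\le j})$, with coefficients given by the margin $\mu_{\mb v}(\mb a_{\le j})$. By (a)--(c),
\[
R_t(\mb v_{\le j})=\tfrac12R_t(\mb v_{<j})+s_jt_j\,\Delta,
\]
where $\Delta$ depends only on $\mb v_{<j}$ and $t_1,\dots,t_{j-1}$. As a polynomial in $s_1t_1,\dots,s_jt_j$, this expression depends only on $\mb v_{<j}$. By uniqueness, so does $\mu_{\mb v}(\mb a_{\le j})$. Hence
\[
\mu_{\mb v}(\mb a)=\prod_{j=1}^p\mu(a_j\mid\mb a_{<j},\mb v_{<j})
\]
for some conditional probabilities $\mu$.

Let $A_j$ be a hidden variable with this table, so that its parents are the earlier $A$'s and $V$'s. Let $A_j$ be the only parent of $V_j$, with $\Pr(v_j\mid a_j)=(1+a_js_jt_j)/2$. This model is consistent with the causal ordering, and by \eqref{eq:basis} its observed law is $R_t$. Setting $t_j=0$ makes $V_j$ a coin flip, so its causal effect is $R_{t^\circ}(Y=1\mid\mb X=\mb 1)$.

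We now approximate this model by models with random observed tables. Replace each edge $A_j\to V_j$ with $A_j\to B_j\to V_j$. The hidden variable $B_j$ equals $0$ if $A_j=1$, and it is uniform on $\{1,\dots,N\}$ if $A_j=0$. Give $V_j$ a random table $g_j(0),\dots,g_j(N)$, and put $t_j=2g_j(0)-1$. Then $t$ is uniform on $[-1,1]^p$, and
\[
\Pr(V_j=1\mid A_j=1)=\frac{1+t_j}2,\qquad
\Pr(V_j=1\mid A_j=0)=\frac1N\sum_{l=1}^Ng_j(l)\longrightarrow\frac12
\]
almost surely as $N\to\infty$.

By \cite{meek} and Fubini's theorem, almost every choice of hidden tables makes the model faithful with probability one. So we can achieve this by moving each row of the hidden tables by at most $1/N$ in total variation. A weakly honest procedure has coverage at least $1-\alpha$ in each resulting model. As $N\to\infty$, the observed law and the effect converge almost surely to $R_t$ and $R_{t^\circ}(Y=1\mid\mb X=\mb 1)$.

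For fixed $n$, the sample space is finite and $C_n$ is closed. So the coverage probability is an upper semicontinuous function of the observed law and the effect. By the reverse Fatou lemma, the coverage in the limit is at least $1-\alpha$.
\end{proofof}

\end{document}
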